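# The Cost of Removing Edges by the Trek Rule in Overlapping Variable Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** When two datasets measure overlapping sets of variables, their independencies rule out some edges of the underlying Bayesian network. Danks (2002) suggested that, in linear models, the trek rule can rule out more. We study the cost of doing so for linear Gaussian networks that are faithful and causally sufficient on the union of the two sets. Suppose the datasets have $x$ and $y$ unshared variables. For every $x,y\ge1$ we construct a network in which the two covariance matrices imply the absence of an edge, but excluding an edge of strength $\lambda$ takes $\Theta(\lambda^{-2^{xy+1}})$ samples as $\lambda\to0$. With complete records, $O(\lambda^{-2})$ samples suffice. Conversely, whenever the trek rule removes an edge, the exponent is at most $2(12\min(x,y))^{xy}$, however many variables are shared. Already for $y=1$, the exponent $2^x$ occurs for almost every parameterization of a suitable graph, and deciding whether an edge can be removed is hard for the universal theory of the reals.

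## 1 The "Missing Correlations" Problem

Two studies of the same population often record some of the same variables, with no way to link their records. Let the first measure $\boldsymbol A=\boldsymbol X\cup\boldsymbol M$ and the second $\boldsymbol B=\boldsymbol Y\cup\boldsymbol M$, where $\boldsymbol X,\boldsymbol Y,\boldsymbol M$ are disjoint and nonempty. Write $x=|\boldsymbol X|$ and $y=|\boldsymbol Y|$. Then $xy$ correlations are never observed.

Danks [2] gave rules that use the independencies within $\boldsymbol A$ and $\boldsymbol B$ to remove edges from the graph over $\boldsymbol V=\boldsymbol A\cup\boldsymbol B$. He also proposed a way to go further in linear systems. If other treks account for the whole correlation of two shared variables, we may be able to remove the edge between them, although neither dataset separates them. He left such rules for future work, and assumed that sample statistics equal population statistics. We ask two questions:

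1. When the trek rule removes an edge in the population, how much data does the removal need?
2. Can an efficient set of rules find every such removal?

One might expect the first question to have the usual answer, with errors of order $N^{-1/2}$ from $N$ samples. In fact, each missing correlation can double the exponent in the sample size (Theorem 1). With three unshared variables on each side and 44 variables in all, excluding an edge of strength $\lambda$ can take order $\lambda^{-1024}$ samples as $\lambda\to0$. The hard alternatives have just one more edge than the true graph.

That example has specially chosen, though faithful, parameters. Theorem 2 gives an exponent exponential in $x$ for almost all parameters. Theorem 3 shows that the logarithm of the exponent in Theorem 1 is optimal up to a factor $O(1+\log\min(x,y))$. Theorem 4 answers the second question negatively, unless $\mathrm P=\exists\mathbb R$. All four theorems concern faithful, causally sufficient, linear Gaussian networks.

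Much of the later work on overlapping sets finds the structures consistent with the observed independencies [9,15,16]. Linearity has been used to predict unobserved correlations [17] and to identify models from overlapping experiments [5]. For a given graph with hidden variables, causal parameters can be badly conditioned [11,13], and deciding identifiability at given parameters is $\forall\mathbb R$-hard [3]. Gaussian independence constraints can also encode general polynomial systems [1]. Here the graph is unknown, the truth must be faithful, and every constraint must be forced by two marginal distributions.

We borrow two ideas. High-order contact between models slows statistical inference [4,10], and repeated squaring is the classical source of extreme examples in effective algebraic geometry (see [6]). Our contribution is to obtain one squaring from every missing correlation.

## 2 Linear Bayesian Networks

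### 2.1 The Formalism

A *network* is a directed acyclic graph (DAG) on $\boldsymbol V$ in which each variable is a linear function of its parents plus independent, centered, nondegenerate Gaussian noise. There are no further hidden variables. A covariance matrix is *Markov* to a DAG if it arises in this way. It is *faithful* if its conditional independencies are exactly the d-separations. Almost all parameters of a DAG are faithful [14]. The true network, with covariance $\Sigma$, is always assumed faithful.

The *patterns* of a DAG are the list of its d-separations within $\boldsymbol A$ and the list within $\boldsymbol B$. As in [15], and unlike [2], we do not require either list to be that of a DAG on the smaller set.

The *strength* of a pair of variables is the minimum absolute value of their partial correlation over all conditioning sets. In a faithful network it is positive exactly when they are adjacent. It is Lipschitz on compact sets of positive definite matrices.

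A *completion* is a positive definite matrix $\Sigma+\Delta$, where $\Delta$ is symmetric and vanishes outside the entries joining $\boldsymbol X$ to $\boldsymbol Y$. We regard $\Delta$ as a point of $\mathbb R^{xy}$, and write $\mathrm{cov}_\Delta$ and $\mathrm{var}_\Delta$ for quantities computed from $\Sigma+\Delta$. A completion is *admissible* if it is Markov to some DAG with the true patterns. An edge is *removable* if its endpoints have strength zero in every admissible completion. This amounts to applying the trek rule to every graph that the patterns allow.

### 2.2 Removing Edges with Finite Samples

Fix a pair that is non-adjacent in the true graph, and $\kappa>0$ such that the eigenvalues of $\Sigma$ lie in $(\kappa,1/\kappa)$. A *$\lambda$-rival* is a faithful network with the true patterns and eigenvalues in $[\kappa,1/\kappa]$, in which the pair has strength at least $\lambda$.

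A test receives the exact patterns and $N$ records from each dataset, all independent. It must remove the edge with probability at least $2/3$ under the truth, and at most $1/3$ under every $\lambda$-rival. Let $N(\lambda)$ be the least $N$ for which a test exists. **Bounds on $N(\lambda)$ are for $\lambda\to0$, with constants that may depend on the network and on $\kappa$.**

Let $\gamma(\lambda)$ be the infimum, over $\lambda$-rivals, of the largest difference from $\Sigma$ in an observed entry.

**Lemma 1.** *If rivals exist, then $N(\lambda)=\Theta(\gamma(\lambda)^{-2})$, and $N(\lambda)=\infty$ when $\gamma(\lambda)=0$.*

*Proof.* By Chebyshev's inequality there is a $C$ such that, under the truth or any rival, all sample second moments are within $C/\sqrt N$ of their expectations with probability at least $2/3$. Remove the edge when no rival is that close to the sample. This succeeds once $2C/\sqrt N<\gamma$.

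Conversely, a rival at distance $\eta$ has Kullback–Leibler divergence $O(N\eta^2)$ from the truth on the data. By Pinsker's inequality, a test needs divergence at least $2/9$. Q.E.D.

With complete records, the same test needs only $O(\lambda^{-2})$ samples, since strength is Lipschitz.

## 3 Integrating Overlapping Linear Networks

### 3.1 Towers and Their Trek Equations

A *tower* $T$ is built from a sequence of *levels*, each a single variable or a non-adjacent *pair*.

- Each variable in a level is a parent of every variable in every later level.
- The last level is the *target pair* $\{M_1,M_2\}$.
- Every other pair is *guarded*. Each member $U$ has a parentless *guard* $I_U$, lying outside the levels, whose children are $U$ and all variables in later levels.
- Guards and targets are shared variables.

Let $T^+$ be $T$ with the edge $M_1\to M_2$ added. Both graphs are transitive.

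For a pair $\{U,W\}$, let $\boldsymbol P$ be the union of their parent sets in $T$, and put
$$F_{UW}(\Delta)=\mathrm{cov}_\Delta(U,W\mid\boldsymbol P).$$
Let $F$ be the vector of these functions over the guarded pairs, and $F_*$ the function for the target pair.

Suppose that $\Sigma$ is Markov to $T$ and that $U,W$ are shared, with coefficient vectors $\beta_U,\beta_W$ on $\boldsymbol P$. The trek rule gives $\mathrm{cov}(U,W)=\beta_U^\top\Sigma_{\boldsymbol P}\beta_W$ and $\mathrm{cov}(\boldsymbol P,U)=\Sigma_{\boldsymbol P}\beta_U$, and likewise for $W$. These entries are the same in every completion, so
$$F_{UW}(\Delta)=\beta_U^\top\Delta_{\boldsymbol P}\beta_W-(\Delta_{\boldsymbol P}\beta_U)^\top(\Sigma_{\boldsymbol P}+\Delta_{\boldsymbol P})^{-1}(\Delta_{\boldsymbol P}\beta_W).\tag{1}$$

The guards impose $F=0$ on every graph that the patterns allow. The argument is a version of the reasoning behind Theorem 1 of [2].

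**Lemma 2.** *Let $\Sigma$ be Markov to a tower $T$.*

*(a) In every DAG with the patterns of $T$, each guarded pair is d-separated by its set $\boldsymbol P$.*

*(b) $T^+$ has the same d-separations as $T$, except that of $M_1,M_2$ by all other variables. In particular, it has the same patterns.*

*(c) For small $\Delta$, some matrix Markov to $T^+$ is within $O(\|F(\Delta)\|)$ of $\Sigma+\Delta$.*

*Proof.* (a) Let $H$ be such a DAG. For a guard $I$, let $R(I)$ be the set of variables sharing an ancestor with $I$. This set is closed under taking children. Since $I$ is shared, it is the same in $H$ as in $T$. Thus $R(I_U)$ consists of $I_U$, $U$ and the later levels.

The union of $R(I_U)\cap R(I_W)$ with the sets $R(I)$ of all later guards is closed under children. Its complement is therefore ancestral in $H$. That complement is $\boldsymbol C\cup\{U,I_U,W,I_W\}$, where $\boldsymbol C$ is the set of common parents of $U,W$ in $T$. Within it, each of $\{U,I_U\}$ and $\{W,I_W\}$ is closed under children. So no edge of its moral graph joins these two sets, and $\boldsymbol P=\boldsymbol C\cup\{I_U,I_W\}$ separates $U$ from $W$.

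(b) Every other variable is a parent of both targets. Hence the stated d-separation is the only one in $T$ that mentions a target, and there is none in $T^+$. The new edge does not affect statements that mention neither target.

(c) Under $\Sigma+\Delta$, regress each variable on its parents in $T^+$. By transitivity, adjacent variables have uncorrelated residuals. A guard is uncorrelated with all its non-descendants, and hence with their residuals. The only remaining residual covariances are those of the guarded pairs, which are the entries of $F(\Delta)$. Set them to zero. Q.E.D.

**Lemma 3.** *If $A,B$ are d-connected given $\boldsymbol S$ in a tower, then one of the following holds:*

1. *They are adjacent.*
2. *They have a common child in $\boldsymbol S$.*
3. *Some pair $\{U,W\}$ has a common parent outside $\boldsymbol S$, and $\boldsymbol S$ meets no later level. Moreover, either $A=U$, or $A=I_U$ and $U\in\boldsymbol S$; and likewise for $B$ and $W$.*

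*Proof.* Assume that cases 1 and 2 fail. Rank variables by level, giving each guard the rank of its variable, and let $A$ have rank at least that of $B$. Variables in later levels are common children, so they are outside $\boldsymbol S$.

If $A=I_U$, then $U\in\boldsymbol S$, since otherwise $A$ is a root with no descendant in $\boldsymbol S\cup\{B\}$. If $B$ had lower rank, non-adjacency would force $A$ to be a guard $I_U$, and $U$ would be a common child in $\boldsymbol S$. So $A\in\{U,I_U\}$ and $B\in\{W,I_W\}$ for some pair, and the condition on $B$ follows symmetrically. If all common parents of $U,W$ were in $\boldsymbol S$, they would block every path. Q.E.D.

Our parameters will be special, so we need an explicit condition for faithfulness. Write the coefficient of $Z\to V$ as $\varepsilon b_{VZ}$, and call $b_{VZ}$ its *weight*. The *default* weight is $-1$ on edges out of the second member of a guarded pair, and $1$ elsewhere. The default noise variance is $1$.

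**Lemma 4.** *Consider a tower on $n$ variables. Suppose every weight has its default sign and absolute value in $[1,w]$, and every noise variance $\omega_V$ lies in $[1,2]$. If $0<\varepsilon\le(40nw)^{-3}$, the network is faithful.*

*Proof.* Hold the weights and variances fixed, and let $\varepsilon$ range over the complex disc of radius $r=1/(20nw)$. There $\Sigma$ is within $1/4$ of $\mathrm{diag}(\omega)$ in operator norm. Hence $\mathrm{cov}(A,B\mid\boldsymbol S)$ is analytic, has modulus at most $1$, and vanishes at $\varepsilon=0$.

If $A\to B$, its coefficient of $\varepsilon$ is $b_{BA}\omega_A$. If $A,B$ are non-adjacent, that coefficient is zero, and by transitivity the coefficient of $\varepsilon^2$ is
$$\sum_{\text{common parents }Z\notin\boldsymbol S}b_{AZ}b_{BZ}\,\omega_Z\;-\sum_{\text{common children }Z\in\boldsymbol S}b_{ZA}b_{ZB}\,\frac{\omega_A\omega_B}{\omega_Z}.\tag{2}$$
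Each sum has terms of one sign. Both can be nonempty only for a guarded pair, and then every term contributes positively. Each term has absolute value at least $1/2$.

By Cauchy's estimate, the remainder after order $j\le2$ is at most $2(\varepsilon/r)^{j+1}\le\varepsilon^j/4$. So the partial covariance is nonzero in cases 1 and 2 of Lemma 3, and in case 3 when $A=U$ and $B=W$.

In case 3 with $A=I_U$, put $\boldsymbol S'=\boldsymbol S\setminus\{U\}$. The guard is independent of $\boldsymbol S'\cup\{B\}$, so
$$\mathrm{cov}(I_U,B\mid\boldsymbol S)=-\,\mathrm{cov}(I_U,U\mid\boldsymbol S')\,\mathrm{cov}(U,B\mid\boldsymbol S')/\mathrm{var}(U\mid\boldsymbol S').$$
This reduces to case 3 with one guard fewer. The case $B=I_W$ is symmetric. Q.E.D.

The *multiplicity* of a system $F$ at $0$ is $\dim_{\mathbb R}\mathbb R[[\Delta]]/(F)$. It determines the sample size as follows.

**Lemma 5.** *Let $T$ be a tower with $xy$ guarded pairs. Suppose the true graph is a subgraph of $T$ with the same patterns, and contains all edges into the targets. Suppose also that:*

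*(i) $\Delta=0$ gives the only completion with $F=0$;*

*(ii) $F$ has finite multiplicity $\mu\ge2$ at $0$; and*

*(iii) the Jacobian of $F$ at $0$ has a one-dimensional kernel, on which the linear part of $F_*$ is nonzero.*

*Then $\Sigma$ is the only admissible completion, the target edge is removable, and $N(\lambda)=\Theta(\lambda^{-2\mu})$. The lower bound needs only rivals with graph $T^+$ and parameters within $O(\lambda)$ of the true ones.*

*Proof.* The first two claims follow from (i) and Lemma 2(a).

Choose $xy-1$ components of $F$ with independent linear parts, and add a linear function $\tau$ to obtain analytic coordinates near $0$. These components vanish on a curve $\Delta(\tau)$ tangent to the kernel. By (ii), the remaining component has order exactly $\mu$ on this curve. Hence $\|\Delta\|^\mu=O(\|F(\Delta)\|)$ near $0$.

By Lemma 2(c) and the density of faithful parameters, there is a faithful network on $T^+$ within $O(|\tau|^\mu)$ of $\Sigma+\Delta(\tau)$, for small $\tau\ne0$. It has the true patterns by Lemma 2(b). By (iii), the partial correlation of the targets given all other variables has order $|\tau|$. Their other partial correlations are nonzero at $\Sigma$. Taking $\tau$ to be a large constant times $\lambda$ gives $\gamma(\lambda)=O(\lambda^\mu)$.

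Conversely, take a $\lambda$-rival at small observed distance $\eta$. Let $\Sigma+\Delta$ agree with it on the unobserved entries. This matrix lies in a fixed compact set of completions, and $\|F(\Delta)\|=O(\eta)$ by Lemma 2(a). By (i) and compactness, $\Delta$ is near $0$. Thus $\lambda=O(\eta+\|\Delta\|)=O(\eta^{1/\mu})$. Now apply Lemma 1. Q.E.D.

We compute multiplicities with a standard *product formula*. Split the unknowns into blocks $\delta^1,\delta^2,\dots$ and the equations into blocks $F^1,F^2,\dots$ of matching sizes, with $F^j$ depending only on $\delta^1,\dots,\delta^j$. If $F^j(0,\dots,0,\delta^j)$ has finite multiplicity $\mu_j$, the whole system has multiplicity $\prod_j\mu_j$. Indeed, $\mathbb R[[\delta^1,\dots,\delta^j]]/(F^j)$ is a complete intersection, finite over $\mathbb R[[\delta^1,\dots,\delta^{j-1}]]$ and of the same dimension. It is therefore free of rank $\mu_j$ [8, Theorem 23.1], and the formula follows by induction.

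### 3.2 A Toy Example

Take the levels $X$, $Y$, $\{U,W\}$, $\{M_1,M_2\}$, with only $X$ and $Y$ unshared. Use default parameters, except for weights $3$ on $X\to U$ and $-3$ on $X\to W$.

One weight has the wrong sign. But in any sum (2) with mixed signs, the term containing it outweighs all the others together. So the proof of Lemma 4 still gives faithfulness for small $\varepsilon$.

If $\delta$ is the change in $\mathrm{cov}(X,Y)$, direct calculation gives
$$F_{UW}=\frac{\varepsilon^2(8-\varepsilon^2)\,\delta^2}{1-2\varepsilon\delta-\delta^2},\qquad F_*=2\varepsilon^2\delta+O(\delta^2).$$
The first equation forces $\delta=0$, which removes the edge between $M_1$ and $M_2$. However, an edge of strength $\lambda$ need only disturb the observed covariances by order $\lambda^2$. Lemma 5 gives $N(\lambda)=\Theta(\lambda^{-4})$.

### 3.3 Chaining the Equations

To repeat this squaring, we must isolate individual directions of $\Delta$, although each equation (1) involves many. Consecutive equations turn out to have a simple difference.

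A *couple* is two shared variables that form either a pair or two consecutive single levels. Suppose all of $\boldsymbol X$ precedes a single level $Y\in\boldsymbol Y$ with noise variance $1$. Let $Y$ be followed immediately by couples $(U_i,W_i)$, $i=0,1,\dots$. Both members have noise variance $\omega_i$ and weight $1$ on $Y$. Their weight vectors on $\boldsymbol X$ are $g_i+d_i$ and $g_i-d_i$, respectively. Define
$$h_0=1,\qquad h_{i+1}=h_i+2\varepsilon^2/\omega_i.$$

**Lemma 6.** *Suppose the columns of $\Delta$ for earlier members of $\boldsymbol Y$ vanish, and let $\delta\in\mathbb R^x$ be the column for $Y$. There are polynomials $\Gamma_i(\delta)$, with constant term zero and linear part $2g_i\cdot\delta$, such that:*

*(a) If couple $i$ is a pair, $F_{U_iW_i}$ is $\Gamma_i$ times an analytic function that is positive on completions.*

*(b) If $d_0=0$, then $2g_0\cdot\delta-\Gamma_0$ is a positive definite quadratic form.*

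*(c) For $i\ge1$ there is an affine function $\Lambda_i$, with $\Lambda_i(0)=2$, such that*
$$\Gamma_i-\Gamma_{i-1}=\Lambda_i(\delta)\,(g_i-g_{i-1})\cdot\delta+h_i\big((d_i\cdot\delta)^2-(d_{i-1}\cdot\delta)^2\big).\tag{3}$$

*Proof.* If $U_i\to W_i$ is an edge, subtract its contribution from $W_i$. This does not change the effect of conditioning on the couple.

Let $\boldsymbol Z_i$ consist of the parents of the couple other than $Y$ and $U_i$. The covariance of $\boldsymbol Z_i\cup\{U_i,W_i\}$ does not depend on $\delta$. We show along the way that the true variance of $Y$ given $\boldsymbol Z_i$ is $1/h_i$, which is clear for $i=0$.

Let $c_i$ be the $\boldsymbol X$-part of the true regression coefficients of $Y$ on $\boldsymbol Z_i$. Let $K_i$ be the $\boldsymbol X$-block of $\Sigma_{\boldsymbol Z_i}^{-1}$, which is positive definite. Then
$$v_i:=\mathrm{var}_\Delta(Y\mid\boldsymbol Z_i)=1/h_i-2c_i\cdot\delta-\delta^\top K_i\delta.$$
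Put $L_i=1-h_i(c_i+g_i)\cdot\delta$ and $t_i=d_i\cdot\delta$, and define
$$\Gamma_i=v_i-L_i^2/h_i+h_it_i^2=2g_i\cdot\delta-\delta^\top K_i\delta-h_i\big((c_i+g_i)\cdot\delta\big)^2+h_it_i^2.$$
This gives (b).

Given $\boldsymbol Z_i$, the covariance of $U_i$ and $W_i$ is $\varepsilon^2/h_i$. Their covariances with $Y$ are $\varepsilon(L_i/h_i-t_i)$ and $\varepsilon(L_i/h_i+t_i)$. Conditioning also on $Y$ gives $F_{U_iW_i}=\varepsilon^2\Gamma_i/(h_iv_i)$, which proves (a).

Given $\boldsymbol Z_i$, the variables $(U_i+W_i)/2$ and $(W_i-U_i)/2$ are uncorrelated. Their variances are $\varepsilon^2/h_i+\omega_i/2$ and $\omega_i/2$, and their covariances with $Y$ are $\varepsilon L_i/h_i$ and $\varepsilon t_i$. Any guards of the next couple are independent of all these variables. Therefore
$$v_{i+1}=v_i-\Big(\frac1{h_i}-\frac1{h_{i+1}}\Big)L_i^2-(h_{i+1}-h_i)t_i^2=\Gamma_i+\frac{L_i^2}{h_{i+1}}-h_{i+1}t_i^2.$$
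At $\delta=0$ this is $1/h_{i+1}$, as promised. It follows that
$$\Gamma_{i+1}-\Gamma_i=(L_i^2-L_{i+1}^2)/h_{i+1}+h_{i+1}(t_{i+1}^2-t_i^2).$$
Comparing linear parts gives $(L_i-L_{i+1})/h_{i+1}=(g_{i+1}-g_i)\cdot\delta$. So (c) holds with $\Lambda_{i+1}=L_i+L_{i+1}$. Q.E.D.

## 4 The Limits of Edge Removal

### 4.1 Lower Bounds on Sample Size

**Theorem 1.** *For all $x,y\ge1$ there is a faithful linear Gaussian network with $4xy+2$ shared variables, two of which are $M_1,M_2$, such that:*

1. *The patterns allow an edge between $M_1$ and $M_2$.*
2. *$\Sigma$ is the only admissible completion, and this edge is removable.*
3. *$N(\lambda)=\Theta\big(\lambda^{-2^{xy+1}}\big)$.*

*The lower bound holds even if rivals may only add this one edge and change the parameters by $O(\lambda)$.*

*Proof.* Section 3.2 covers $x=y=1$, so by symmetry assume $x\ge2$.

*Construction.* The tower begins with single levels $X_1,\dots,X_x$, continues with $y$ stages, and ends with the targets. Stage $j$ is the single level $Y_j$, followed by $x$ guarded pairs of shared variables numbered $0,\dots,x-1$.

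Let $D_1,\dots,D_x$ be the basis of $\mathbb R^x$ in which $D_i$ has entry $2$ in position $i$ and $1$ elsewhere. In stage $j$, in the notation of Section 3.3, take
$$d_0=0,\qquad d_i=D_i\ \ (1\le i\le x-2),\qquad d_{x-1}=\begin{cases}D_{x-1}&j\text{ odd},\\D_x&j\text{ even},\end{cases}$$
$$g_0=3d_{x-1},\qquad g_i=g_{i-1}+d_{i-1}.$$
For $j\ge2$, give both members of pair $1$ weight $2$ on $Y_{j-1}$. Use defaults everywhere else. All entries of $g_i\pm d_i$ are at least $1$, so Lemma 4 provides an $\varepsilon$ for which the network is faithful. The first claim is Lemma 2(b). For the rest, we check the conditions of Lemma 5.

*(i) Uniqueness.* Let $\delta^j$ be the column of $\Delta$ for $Y_j$. The equations of stage $j$ involve only $\delta^1,\dots,\delta^j$. Suppose the earlier columns vanish, and write $t_i=d_i\cdot\delta^j$. By Lemma 6, these equations have the same solutions among completions, and generate the same ideal of power series, as
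$$t_1^2=0,\tag{4}$$
$$h_it_i^2+(\Lambda_i-h_it_{i-1})\,t_{i-1}=0\qquad(2\le i\le x-1),\tag{5}$$
$$6t_{x-1}=Q(\delta^j),\tag{6}$$
where $Q$ is a positive definite quadratic form. They give $t_1=\dots=t_{x-1}=0$ in turn, and then $\delta^j=0$. Induction on $j$ proves (i).

*(ii) Multiplicity.* Equations (5) and (6) have independent linear parts, so they define a smooth real curve through $0$. Along it $Q$ has order $2$, and so does $t_{x-1}$. By (5), the order of $t_{i-1}$ is twice that of $t_i$. Hence $t_1^2$ has order $2^x$, which is the multiplicity of the stage. The product formula gives $\mu=2^{xy}$.

*(iii) The kernel.* By (1), pair $i$ of stage $j$ has linear part
$$2\varepsilon^2g_i\cdot(\delta^1+\dots+\delta^j),$$
with the extra term $2\varepsilon^2g_1\cdot\delta^{j-1}$ when $i=1$ and $j\ge2$. Let $\ell_j$ be the line orthogonal to the vectors $d_1,\dots,d_{x-1}$ of stage $j$. These vectors have the same span as the $g_i$.

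We claim that the linear parts of the first $j$ stages vanish exactly when $\delta^1=\dots=\delta^{j-1}=0$ and $\delta^j\in\ell_j$. This is clear for $j=1$. For $j\ge2$ we have $g_1=g_0$, so subtracting the equations of pairs $0$ and $1$ gives $g_0\cdot\delta^{j-1}=0$. By induction $\delta^{j-1}\in\ell_{j-1}$. Consecutive stages together use the whole basis, so $\delta^{j-1}=0$. The equations of stage $j$ now say that $\delta^j\in\ell_j$, proving the claim.

The kernel is thus a line. On it, the linear part of $F_*$ is $2\varepsilon^2\,\mathbf 1\cdot\delta^y$. This is nonzero, because $\mathbf 1=\sum_iD_i/(x+1)$ and $\ell_y$ is orthogonal to all but one of the $D_i$. Q.E.D.

The parameters in Theorem 1 satisfy special linear relations. Discarding a set of parameters of measure zero does not, however, remove the exponential behavior.

**Theorem 2.** *For $y=1$ and every $x\ge2$, there is a DAG with an edge that the patterns allow such that, for almost every linear Gaussian parameterization, the edge is removable and $N(\lambda)=\Theta(\lambda^{-2^x})$.*

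*Proof.* Put $k=x-1$, and let $T$ have the levels
$$\{Y,X_0\},\ X_1,\ \{U_1,W_1\},\ \dots,\ X_k,\ \{U_k,W_k\},\ \{M_1,M_2\}.$$
Only $Y$ and the $X_j$ are unshared. Obtain the true graph $G$ by deleting $X_j\to U_j$ and $X_j\to W_j$ for each $j\ge1$.

To see that $G$ and $T$ have the same patterns, consider a connecting path given by Lemma 3 that uses a deleted edge. In cases 1 and 2, $X_j$ is an endpoint, so the statement lies within $\boldsymbol A$. Replace the deleted edge by the trek through $Y$. In case 3, $X_j$ is the common parent. Replace it by whichever of $Y,X_0$ is unmeasured. Each resulting path connects in $G$.

Take faithful parameters, and let $\delta_j$ be the change in $\mathrm{cov}(X_j,Y)$. The first pair has equation $\delta_0=0$. The equation of $\{U_j,W_j\}$ involves only $\delta_0,\dots,\delta_j$. When $\delta_0=\dots=\delta_{j-1}=0$, formula (1) becomes
$$F_{U_jW_j}=-\beta_{U_jY}\,\beta_{W_jY}\,\big[(\Sigma_{\boldsymbol P}+\Delta_{\boldsymbol P})^{-1}\big]_{X_jX_j}\,\delta_j^2.$$
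The factor multiplying $\delta_j^2$ never vanishes. This gives conditions (i) and (ii) of Lemma 5, with $\mu=2^k$.

The linear part of $F_{U_jW_j}$ involves only $\delta_0,\dots,\delta_{j-1}$. Its last coefficient is
$$\beta_{U_jY}\beta_{W_jX_{j-1}}+\beta_{U_jX_{j-1}}\beta_{W_jY},$$
which is nonzero almost everywhere. So is the coefficient of $\delta_k$ in $F_*$. The kernel is then the $\delta_k$-axis, and (iii) holds. Q.E.D.

Unlike those in Theorem 1, the rivals here also add weak edges elsewhere in the graph.

### 4.2 An Upper Bound

We use an inequality of Kurdyka and Spodzieja [7]. If $P$ is a real polynomial map on $\mathbb R^p$ of degree at most $d$, then near each of its zeros,
$$\|P(z)\|\ge c\,\mathrm{dist}\big(z,P^{-1}(0)\big)^{d(6d-3)^{p-1}}\quad\text{for some }c>0.$$

**Theorem 3.** *Let $r=\min(x,y)$ and $E=2r(12r-3)^{xy-1}\le(12r)^{xy}$. In every faithful linear Gaussian network, every removable edge has $N(\lambda)=O(\lambda^{-2E})$. An absent edge that is not removable has $N(\lambda)=\infty$ for all sufficiently small $\kappa$ and $\lambda$.*

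*Proof.* There are finitely many DAGs with the true patterns, so fix one, $H$. A positive definite matrix is Markov to $H$ exactly when the minors expressing its d-separations vanish. Evaluated at $\Sigma+\Delta$, these minors form a polynomial map $P$ on $\mathbb R^{xy}$. Its degree is at most $2r$, because every unknown entry lies in one of the $r$ rows or $r$ columns of the smaller unshared set.

Take a $\lambda$-rival on $H$ at small observed distance $\eta$, and let $\Sigma+\Delta$ agree with it on the unobserved entries. Then $\Delta$ lies in the compact set where $\Sigma+\Delta$ has eigenvalues at least $\kappa/2$, and $\|P(\Delta)\|=O(\eta)$.

By compactness and the inequality above, $P$ has a zero $\Delta_0$ within $O(\eta^{1/E})$ of $\Delta$, once $\eta$ is small enough. Then $\Sigma+\Delta_0$ has eigenvalues at least $\kappa/4$ and is admissible, so it gives the pair strength zero. Hence $\lambda=O(\eta^{1/E})$, and Lemma 1 applies.

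If the edge is not removable, some admissible completion gives it positive strength. Faithful networks on the same DAG approach that completion, so $\gamma(\lambda)=0$ for small $\kappa$ and $\lambda$. Q.E.D.

For $x=y=1$, Theorems 1 and 3 both give the exponent $4$. For bounded $\min(x,y)$, the worst exponent is $2^{\Theta(xy)}$.

### 4.3 Complexity Analysis

Now suppose the covariances are known exactly. The class $\exists\mathbb R$ consists of the problems reducible in polynomial time to the real solvability of polynomial equations with integer coefficients. It contains NP [12]. The complementary class is $\forall\mathbb R$.

**Theorem 4.** *Deciding whether an edge is removable is $\forall\mathbb R$-hard. This holds even when $y=1$, both endpoints are shared, and the input includes a faithful rational network that generates the two datasets.*

*Proof.* By naming intermediate results and using $2ab=(a+b)^2-a^2-b^2$, any polynomial system reduces to equations $t_a=1$, $t_a+t_b=t_c$ and $t_a^2=t_b$. Homogenize with a new variable $t_0$. Each equation then has the form
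$$(e\cdot t)^2+(e'\cdot t)^2=(f\cdot t)^2,\tag{7}$$
where $e,e',f$ have integer entries in $[-2,2]$. For linear equations take $e'=f=0$. For squaring use $(2t_a)^2+(t_0-t_b)^2=(t_0+t_b)^2$. The original system is solvable exactly when (7) has a common solution with $t_0\ne0$.

Build a tower with single levels for $\boldsymbol X$, then $Y$, then one block of couples for each equation, and then a final block. The coordinates of $\delta\in\mathbb R^x$ are the variables $t$ and one new variable $s_a$ for each block $a$. Throughout block $a$, let $g$ have entry $4$ at $s_a$ and $3$ elsewhere. Extend $e,e',f$ by zeros.

The block for an equation has four couples, which we number locally:

| Couple | Kind | $d$ | Noise variance |
|---|---|---|---|
| 0 | guarded pair | $0$ | $1$ |
| 1 | two single levels | $e$ | $\omega$ |
| 2 | two single levels | $e'$ | $\omega$ |
| 3 | guarded pair | $\varepsilon f$ | $1$ |

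Choose $\omega=(2-4\varepsilon^2)/h_1$, so that $h_3=h_1+4\varepsilon^2/\omega=2/\omega$. Summing (3) gives
$$\Gamma_3-\Gamma_0=\frac{2\varepsilon^2}{\omega}\big((f\cdot t)^2-(e\cdot t)^2-(e'\cdot t)^2\big).\tag{8}$$
The final block is a guarded pair with $d=0$, followed by the targets with $d\cdot\delta=t_0$. When the equation of this guarded pair holds, (3) makes $F_*$ a positive multiple of $t_0^2$.

Use default parameters elsewhere, and put $\varepsilon=(240n)^{-3}$, where $n=|\boldsymbol V|$. All weights have their default signs and absolute values in $[1,6]$. Inductively, $1\le h_i\le1+2n\varepsilon^2$ and $\omega\in[1,2]$. So the network is faithful by Lemma 4. From one block to the next, $h_1$ changes by a fixed rational affine map, so all parameters have polynomial bit length.

Suppose the original system is unsolvable. By Lemma 2(a) and (8), every admissible completion satisfies (7). Hence $t_0=0$ and $F_*=0$, and the target edge is removable.

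Suppose instead that $t$ solves (7) with $t_0\ne0$. Scale $t$ toward zero. The equations of the first pairs of the blocks have Jacobian $2(I+3\mathbf 1\mathbf 1^\top)$ in $s$ at the origin, which is invertible. The implicit function theorem solves them with $s\to0$. By (8) we then have $F=0$, while $F_*\ne0$. By Lemma 2(b,c) and continuity, a sufficiently small such $\Delta$ gives a completion that is Markov and faithful to $T^+$. So the edge is not removable. Q.E.D.

Thus no sound and complete set of removal rules runs in polynomial time unless $\mathrm P=\exists\mathbb R$. If every removal even had a derivation of polynomial length, checkable in polynomial time, then $\mathrm{NP}=\mathrm{coNP}=\exists\mathbb R$.

## 5 Conclusion

The trek rule can extract much more from overlapping datasets than their patterns contain. In the examples of Section 4.1 it recovers every missing correlation. But for linear Gaussian networks, the worst-case exponent in its sample size lies between $2^{xy+1}$ and $2(12\min(x,y))^{xy}$, and applying it completely is $\forall\mathbb R$-hard. A practical rule must therefore give up completeness or make further assumptions.

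Several questions remain open. We do not know whether the worst exponent is $2^{O(xy)}$ when both unshared sets are large, or whether $2^{\Omega(xy)}$ then occurs for almost all parameters of some graph. Our lower bounds concern small $\lambda$, and they use marginals that need not be faithful to any DAG. It would be useful to have versions without these restrictions, and to know whether non-Gaussian or discrete data can make the same removals cheaper.
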